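\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\renewcommand{\vec}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\title[Risk Aversion and Equilibrium Prices]{Risk Aversion and the Existence of Equilibrium Prices Under Logit Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When finitely many individuals choose according to the Logit model, profits are random. This article asks which attitudes toward that risk guarantee a pure-strategy equilibrium in multi-product Bertrand competition. The model has an outside good, standard curvature and decay conditions on consumers' utility, convex costs of each product's realized sales, and bounded independent shocks to unit costs. Equilibrium exists whenever each firm maximizes the expectation of a strictly increasing function of profit whose derivative is completely monotone. No other strictly increasing concave function on the real line gives this guarantee: for every population of at least two, existence fails in some duopoly with linear-in-price utility, three products, and random unit costs. If the function has bounded slope and is not affine, as with a profit tax without loss offset, then for every sufficiently large population existence fails in some single-product duopoly with deterministic costs.
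\end{abstract}

\maketitle

\section{Introduction}

Models of Bertrand competition under Logit demand start from random choices by individuals, and so they make sales and profits random. Nearly all of the theory removes this randomness at once by letting firms maximize expected profit. That is a poor description of a seller with few customers, of an insurer or lender whose cost varies from sale to sale, or of a firm whose gains are taxed while its losses are not refunded. This article asks which attitudes toward risk are compatible with the existence of equilibrium prices. When unit costs may be random there is an exact answer: among strictly increasing concave objectives on the real line, existence is guaranteed precisely by those whose derivatives of {\em all} orders alternate in sign.

For risk-neutral firms, existence is well understood. Gallego et al.\ \cite{Gallego06} treat single-product firms with convex costs, and Konovalov \& S\'andor \cite{Konovalov10} treat multi-product firms with linear-in-price utility. Morrow \& Skerlos \cite{Morrow10} allow multi-product firms, nonlinear utility, convex costs, and finite purchasing power. Nocke \& Schutz \cite{Nocke18, Nocke25} use aggregation and potential functions to cover broad classes of demand systems that satisfy independence of irrelevant alternatives. The question studied here comes from the framework of \cite{Morrow10}, which derives profit as a random variable from the choices of $I$ individuals and then makes two simplifications. Firms look only at expected profit, and nonlinear costs are evaluated at expected demand, because the true expected cost is a sum over all realizations of demand. Neither simplification is made below.

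The closest work on risk is by Li \& Webster, who study Logit pricing with mean-variance and related risk-adjusted objectives for one firm \cite{Li23}, and mean-variance price competition \cite{Li24}. In other models of oligopoly, Wambach \cite{Wambach99} and Asplund \cite{Asplund02} examine how risk aversion changes prices. Objectives with completely monotone derivatives are familiar in decision theory \cite{Brockett87, Pratt87}, where Caball\'e \& Pomansky \cite{Caballe96} named them {\em mixed risk averse}. Pratt \& Zeckhauser \cite{Pratt87} showed that under such an objective an undesirable risk is never made desirable by an independent undesirable risk. The interaction of independent risks also drives the results here, each customer being one such risk. We know of no earlier result that characterizes this class by the existence of price equilibrium.

The risk-neutral proofs use the fact that expected profit is a sum of one term for each product. An expected utility is instead a polynomial of degree up to $I$ in the choice probabilities, and its coefficients depend on all of the firm's prices. We keep one tool from the risk-neutral literature, the use of choice probabilities as decision variables \cite{Li11, Keller14}, and apply it to the Laplace transform of realized profit.

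Section \ref{SEC:Framework} sets out the model. Section \ref{SEC:Existence} proves that this Laplace transform is convex in the firm's choice probabilities, and deduces that mixed risk averse firms have an equilibrium. The result covers the utility functions of \cite{Morrow10}, arbitrary portfolios, and convex costs of realized sales. Section \ref{SEC:Necessity} proves the converse. A firm with any other strictly increasing concave objective on $\R$, facing suitable rare cost shocks, behaves like a risk-neutral firm with a non-convex quadratic cost. Its best response then jumps in the direction that destroys equilibrium.

Section \ref{SEC:Deterministic} removes the cost shocks and takes utility linear in price. Among objectives with bounded slope, only the risk-neutral ones guarantee existence for all population sizes. In particular, a profit tax at any rate in $(0,1)$, without loss offset, eliminates equilibrium in some single-product duopoly. On the other hand, non-increasing absolute risk aversion suffices in this narrower model, so the shocks in Section \ref{SEC:Necessity} cannot simply be dropped. Table \ref{TAB:Results} collects the results.

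Throughout, equilibrium means exact equilibrium in pure strategies. As in \cite{Morrow10}, individuals are statistically identical and firms meet all realized demand.

\begin{table}[ht]
\begin{center}
\begin{small}
\caption{Existence under Assumptions \ref{ASS:Utility}--\ref{ASS:Objective}. The negative results concern objectives defined on $\R$.}
\label{TAB:Results}
\begin{tabular}{lll}
\hline
Objective & Market & Equilibrium \\ \hline
Mixed risk averse & any & exists (Thm.\ \ref{THM:Existence}) \\
Any & $I = 1$ & exists (Thm.\ \ref{THM:Existence}) \\
Not mixed risk averse & linear, random costs, any $I \geq 2$ & can fail (Thm.\ \ref{THM:Necessity}) \\
Bounded slope, not affine & linear, constant costs, large $I$ & can fail (Thm.\ \ref{THM:Tax}) \\
Log-convex derivative & linear, constant costs & exists (Thm.\ \ref{THM:DARA}) \\ \hline
\end{tabular}
\end{small}
\end{center}
\end{table}

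%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Bertrand Competition with Random Profits}
\label{SEC:Framework}

This section describes the game and gives a criterion for it to have no equilibrium. The symbol $D$ denotes differentiation, and $x_+ = \max\{x,0\}$.

\subsection{Logit Demand}

Finitely many products are partitioned among the firms, with firm $f$ offering the set $\set{J}_f$. Prices lie in $[0,\varsigma]$, where $\varsigma \in (0,\infty]$ is the limit on purchasing power. Each of $I$ individuals independently buys product $j$ with probability
\begin{equation*}
P_j = \frac{e^{u_j(p_j)}}{e^{\vartheta} + \sum_k e^{u_k(p_k)}},
\end{equation*}
and otherwise takes an outside good with utility $\vartheta \in \R$. The numbers $Q_j$ of units sold are therefore multinomial.

\begin{assumption}
\label{ASS:Utility}
Each $u_j : [0,\varsigma) \to \R$ is continuous. On $(0,\varsigma)$ it is twice continuously differentiable, with $Du_j < 0$ and $\omega_j = D^2u_j/(Du_j)^2 \leq 1$. Moreover $p\,e^{u_j(p)} \to 0$ as $p \uparrow \varsigma$. We set $u_j(\varsigma) = -\infty$.
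\end{assumption}

The curvature and decay requirements follow from those of \cite{Morrow10}, namely that utility has ``sub-quadratic second derivatives'' ($\omega_j < 1$) and ``eventually decreases sufficiently quickly.'' A market is called {\em linear} if $\varsigma = \infty$ and $u_j(p) = v_j - \alpha p$, with the same $\alpha > 0$ for all products.

\subsection{Costs, Profits, and Objectives}

\begin{assumption}
\label{ASS:Costs}
Selling $q$ units of product $j$ costs $C_j(q) + \xi_{j,1} + \dotsb + \xi_{j,q}$. The sequence $C_j : \{0,\dotsc,I\} \to [0,\infty)$ is convex, with $C_j(0) = 0$. The $\xi_{j,i}$ are bounded, non-negative, and independent of one another and of the choices, and their law depends only on $j$.
\end{assumption}

Unit costs are {\em constant} if $C_j \equiv 0$ and $\xi_{j,i} \equiv c_j$ for numbers $c_j \geq 0$. Let $x_f \in \R$ be firm $f$'s initial wealth less its fixed cost. Its realized profit, inclusive of $x_f$, is
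\begin{equation*}
\Pi_f = x_f + \sum_{j \in \set{J}_f} \Big( p_jQ_j - C_j(Q_j) - \sum_{i \leq Q_j} \xi_{j,i} \Big),
\end{equation*}
where $p_jQ_j = 0$ if $Q_j = 0$. Let $\underline{x}_f > -\infty$ be the infimum of the possible values of $\Pi_f$ over all prices.

\begin{assumption}
\label{ASS:Objective}
Firm $f$ maximizes $\E V_f(\Pi_f)$. Its {\bfseries objective} $V_f$ is strictly increasing and concave on an open interval containing $[\underline{x}_f,\infty)$.
\end{assumption}

An {\em equilibrium} is a price vector at which every firm's prices are globally optimal, given those of its competitors.

\begin{definition}
An objective $V$ is {\bfseries mixed risk averse} if it is infinitely differentiable and $(-1)^{k+1}D^kV \geq 0$ on its domain for all $k \geq 1$; that is, if $DV$ is completely monotone.
\end{definition}

Examples are $x$ and $-e^{-\gamma x}$ ($\gamma > 0$) on $\R$, the logarithm and the other constant relative risk aversion utilities on $(0,\infty)$, and positive combinations of these.

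\subsection{Attractions and Downward Jumps}

Choosing $p_j$ is the same as choosing the {\em attraction} $a_j = e^{u_j(p_j)} \in [0,\bar{a}_j]$, where $\bar{a}_j = e^{u_j(0)}$. For a given firm $f$ write
\begin{equation*}
A = \sum_{j \in \set{J}_f} a_j, \qquad
y = e^{\vartheta} + \sum_{k \notin \set{J}_f} a_k, \qquad
S = \sum_{j \in \set{J}_f} P_j = \frac{A}{y + A}.
\end{equation*}
Competitors affect the firm only through $y$. For $j \in \set{J}_f$,
\begin{equation}
\label{EQN:Shares}
P_j = \frac{a_j}{y + A}
\qquad\text{and}\qquad
a_j = \frac{yP_j}{1 - S}.
\end{equation}

\begin{lemma}
\label{LEM:Continuity}
Under Assumptions \ref{ASS:Utility}--\ref{ASS:Objective}, $\E V_f(\Pi_f)$ is continuous on $\prod_j [0,\bar{a}_j]$.
\end{lemma}
\begin{proof}
The expectation is a finite sum over the firm's sales vectors $\vec{q}$. The term for $\vec{q}$ involves only the prices of the products in $\set{K} = \{j : q_j \geq 1\}$, apart from its probability, which is continuous. So the term is continuous wherever $a_j > 0$ for all $j \in \set{K}$. Since $V_f$ grows at most linearly on $[\underline{x}_f,\infty)$, the term is bounded in absolute value by a constant times $(1 + \sum_{j \in \set{K}} p_j)\prod_{j \in \set{K}} a_j$. Each $a_jp_j$ is bounded and vanishes with $a_j$. Hence this bound tends to zero whenever some $a_j$ with $j \in \set{K}$ does.
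\end{proof}

\begin{definition}
A firm's best response {\bfseries jumps downward} at $y_0 > 0$ if there are $A_* > 0$ and $\delta \in (0,y_0)$ such that every optimal choice has $A > A_*$ when $y \in (y_0 - \delta, y_0)$, has $A \neq A_*$ when $y = y_0$, and has $A < A_*$ when $y \in (y_0, y_0 + \delta)$.
\end{definition}

\begin{lemma}
\label{LEM:Jump}
Suppose a firm's best response jumps downward. There are $\vartheta, v \in \R$ such that, for any $\alpha > 0$ and $c \geq 0$, there is no equilibrium between this firm and a risk-neutral rival offering one product with utility $v - \alpha(p - c)$ and constant unit cost $c$. The rival's optimal attraction $b(A)$ is bounded, continuous, and independent of $\alpha$ and $c$.
\end{lemma}
\begin{proof}
Up to the factor $I/\alpha$, the rival's expected profit at attraction $b$ is $b(v - \log b)/(e^\vartheta + A + b)$. Its derivative in $b$ has the sign of
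\begin{equation*}
v - 1 - \log b - \frac{b}{e^\vartheta + A}.
\end{equation*}
So $b(A)$ is the unique zero of this expression. It is continuous, strictly increasing, and less than $e^{v-1}$; in particular the corresponding price exceeds $c$.

For small $b_* > 0$, put $e^\vartheta = y_0 - b_*$ and $v = 1 + \log b_* + b_*/(e^\vartheta + A_*)$. Then $b(A_*) = b_*$, and $e^{v-1} < \delta$ if $b_*$ is small enough. In an equilibrium the first firm would face $y = y_0 + b(A) - b_*$. Thus $\abs{y - y_0} < \delta$, and $y - y_0$ has the same sign as $A - A_*$. Each of the three possible signs contradicts the definition of a downward jump.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Equilibrium Prices Under Mixed Risk Aversion}
\label{SEC:Existence}

The goal of this section is the following existence theorem.

\begin{theorem}
\label{THM:Existence}
Suppose Assumptions \ref{ASS:Utility}--\ref{ASS:Objective} hold, and that either every $V_f$ is mixed risk averse or $I = 1$. (i) For fixed competitors' prices, $\E V_f(\Pi_f)$ is a concave function of firm $f$'s choice probabilities. (ii) An equilibrium exists. (iii) If every $\omega_j < 1$, best responses are unique. (iv) If $\varsigma = \infty$, all equilibrium prices are finite.
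\end{theorem}

The proof separates demand from risk. First, each product's expected revenue per individual, $r_j = p_jP_j$, is concave in the firm's choice probabilities $\vec{P} = (P_j)_{j \in \set{J}_f}$. Second, expected utility is jointly concave in $(\vec{P},\vec{r})$ when these are treated as free variables.

\subsection{Revenues}

The first step is a version of a well-known fact \cite{Li11, Keller14}. By Eqn.\ (\ref{EQN:Shares}), the feasible $\vec{P}$ form the convex set $\{\vec{P} \geq \vec{0} : yP_j \leq \bar{a}_j(1 - S) \text{ for all } j \in \set{J}_f\}$.

\begin{lemma}
\label{LEM:Revenue}
Under Assumption \ref{ASS:Utility}, each $r_j$ is concave in $\vec{P}$ for fixed $y$. If $\omega_j < 1$, the concavity inequality is strict between any two points at which $a_j$ differs.
\end{lemma}
\begin{proof}
Let $R_j(a) = a\,p_j(a)$, where $p_j(a)$ is the price giving attraction $a$, and let $R_j(0) = 0$. This function is continuous on $[0,\bar{a}_j]$. In the interior, $DR_j = p_j + 1/Du_j$ and $D^2R_j = (1 - \omega_j)/(a\,Du_j) \leq 0$. By Eqn.\ (\ref{EQN:Shares}),
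\begin{equation*}
r_j = h\,R_j(P_j/h), \qquad\text{where } h = (1 - S)/y.
\end{equation*}
This is the perspective of the concave function $R_j$, composed with an affine map of $\vec{P}$. When $R_j$ is strictly concave, its perspective gives a strict inequality unless $P_j/h = a_j$ is the same at both points.
\end{proof}

\subsection{The Laplace Transform of Profit}

The sum over realizations of demand is handled by a convexity property of homogeneous forms, of the kind studied by Whiteley \cite{Whiteley58}. We use multi-index notation.

\begin{lemma}
\label{LEM:Polynomial}
Let $g_0,\dotsc,g_n$ be positive log-convex sequences on $\{0,\dotsc,I\}$, and let $g(\vec{q}) = \prod_j g_j(q_j)$. Then
\begin{equation*}
Z(\vec{t}) = \sum_{\abs{\vec{q}} = I} \binom{I}{\vec{q}} g(\vec{q})\,\vec{t}^{\vec{q}}
\end{equation*}
is convex and non-decreasing on $[0,\infty)^{n+1}$.
\end{lemma}
\begin{proof}
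The coefficients are positive, and $Z$ is linear if $I = 1$. For $I \geq 2$,
\begin{equation*}
(D_jD_kZ)(\vec{t}) = I(I-1) \sum_{\abs{\vec{q}} = I-2} \binom{I-2}{\vec{q}} g(\vec{q} + \vec{e}_j + \vec{e}_k)\,\vec{t}^{\vec{q}}.
\end{equation*}
Fix $\vec{q}$, and put $\rho_j = g_j(q_j + 1)/g_j(q_j)$ and $\rho_j' = g_j(q_j + 2)/g_j(q_j + 1)$. Log-convexity gives $\rho_j' \geq \rho_j$, and
\begin{equation*}
g(\vec{q} + \vec{e}_j + \vec{e}_k) = g(\vec{q}) \big( \rho_j\rho_k + \delta_{j,k}\,\rho_j(\rho_j' - \rho_j) \big).
\end{equation*}
As a matrix in $(j,k)$, this is positive semi-definite. So is the Hessian of $Z$, which is a non-negative combination of such matrices.
\end{proof}

Let $\set{D}$ be the convex set of pairs $(\vec{P},\vec{r}) \geq \vec{0}$ such that $S \leq 1$ and $r_j = 0$ whenever $P_j = 0$. On $\set{D}$, let $W(\vec{P},\vec{r})$ be the value of $\E V_f(\Pi_f)$ when the firm's products sell with probabilities $P_j$ at prices $r_j/P_j$.

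\begin{lemma}
\label{LEM:Concave}
Under the hypotheses of Theorem \ref{THM:Existence}, $W$ is concave on $\set{D}$.
\end{lemma}
\begin{proof}
Number the firm's products $1,\dotsc,n$ and fix $\gamma > 0$. Define the log-convex sequences $g_0 \equiv 1$ and $g_j(q) = e^{\gamma C_j(q)}(\E e^{\gamma\xi_{j,1}})^q$. Conditioning on sales gives
\begin{equation*}
\E e^{-\gamma\Pi_f} = e^{-\gamma x_f}\, Z\big( 1 - S,\; P_1e^{-\gamma r_1/P_1}, \dotsc, P_ne^{-\gamma r_n/P_n} \big),
\end{equation*}
where an argument with $P_j = 0$ is zero. The first argument of $Z$ is affine. Each of the others is the perspective of a convex function, and so is convex on $\set{D}$. By Lemma \ref{LEM:Polynomial}, $\E e^{-\gamma\Pi_f}$ is convex on $\set{D}$.

If $V_f$ is mixed risk averse, Bernstein's theorem \cite{Berg84} provides a positive measure $\mu$ on $[0,\infty)$ with $DV_f(x) = \int e^{-\gamma x}\mu(d\gamma)$ for all $x \geq \underline{x}_f$. By Tonelli's theorem,
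\begin{equation*}
W = V_f(\underline{x}_f) + \int \frac{e^{-\gamma\underline{x}_f} - \E e^{-\gamma\Pi_f}}{\gamma}\,\mu(d\gamma),
\end{equation*}
where the integrand at $\gamma = 0$ is its limit, $\E\Pi_f - \underline{x}_f$. The integrand is concave on $\set{D}$ for every $\gamma$, and hence so is $W$.

If $I = 1$, then $W = (1 - S)V_f(x_f) + \sum_j P_j\,\E V_f(x_f + r_j/P_j - C_j(1) - \xi_{j,1})$. This is an affine function plus perspectives of concave functions.
\end{proof}

\subsection{Existence of Equilibrium}

\begin{proof}[Proof of Theorem \ref{THM:Existence}]
(i) and (iii): $W$ is concave, and it is strictly increasing in $r_j$ when $P_j > 0$. By Lemma \ref{LEM:Revenue}, $W(\vec{P},\vec{r}(\vec{P}))$ is therefore concave. Two distinct feasible points differ in some $a_j$, and $P_j > 0$ strictly between them. So the concavity is strict if every $\omega_j < 1$.

(ii): The map from the firm's attractions to $\vec{P}$ is linear-fractional, and so it carries segments onto segments. By (i), each firm's payoff is quasi-concave in its own attractions. Payoffs are continuous by Lemma \ref{LEM:Continuity}, and the strategy sets are compact and convex. Every such game has an equilibrium \cite{Debreu52}.

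(iv): Suppose $p_j = \infty$, and lower it to a finite $p$, holding fixed the random utility terms that generate the Logit choices. The only change in choices is that, with positive probability, some individuals switch to $j$. Each switch raises the firm's profit, provided $p$ exceeds the firm's other finite prices by more than the largest incremental cost of $j$ (and exceeds that cost). So $p_j = \infty$ is not optimal.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Necessity of Mixed Risk Aversion}
\label{SEC:Necessity}

This section establishes the converse of Theorem \ref{THM:Existence}. No smoothness of the objective is assumed.

\begin{theorem}
\label{THM:Necessity}
Let $I \geq 2$, and let $V : \R \to \R$ be strictly increasing and concave but not mixed risk averse. There is a linear market with $I$ individuals, two firms, and $C_j \equiv 0$ that has no equilibrium. The first firm has objective $V$, a suitable initial wealth, and two products whose random unit costs take finitely many positive values. The second is risk neutral and has one product with constant unit cost.
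\end{theorem}

Together, the two theorems give a characterization.

\begin{corollary}
Fix $I \geq 2$ and a strictly increasing concave $V : \R \to \R$. Consider the markets with $I$ individuals that satisfy Assumptions \ref{ASS:Utility} and \ref{ASS:Costs}, and in which each firm has objective $V$ or is risk neutral. All of these markets have an equilibrium if, and only if, $V$ is mixed risk averse.
\end{corollary}

No finite number of sign conditions is enough. For example, $V(x) = -e^{-x}(1 + \eta\sin x)$ satisfies the first $k$ of them when $0 < \eta < 2^{-k/2}$, but it violates a later one.

The proof of Theorem \ref{THM:Necessity} extracts two gambles from $V$, uses them to define a limiting game with a downward jump, and then approximates that game by actual markets. To begin, choose $x_0$ such that $V$ is differentiable at $x_0$ and is not mixed risk averse on $(x_0,\infty)$. Any sufficiently negative point of differentiability will do. Give the first firm wealth $x_0$. After translating and rescaling $V$, we may assume that
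\begin{equation*}
x_0 = 0, \qquad V(0) = 0, \qquad DV(0) = 1.
\end{equation*}

\subsection{Two Gambles}

For finitely supported signed measures $\nu, \nu'$ on $\R$, define
\begin{equation*}
K(\nu,\nu') = \iint \big( V(x + x') - V(x) - V(x') \big)\,\nu(dx)\,\nu'(dx').
\end{equation*}
We use the classical description of negative definite functions on the half-line \cite[Chapter 4, \S 4]{Berg84}. Suppose $\psi : [0,\infty) \to [0,\infty)$ is continuous, $\psi(0) = 0$, and the kernel $\psi(x) + \psi(x') - \psi(x + x')$ is positive semi-definite. Then $\psi(x) = cx + \int_{(0,\infty)} (1 - e^{-\gamma x})\mu(d\gamma)$ for some $c \geq 0$ and some positive measure $\mu$. In particular, $D\psi$ is completely monotone on $(0,\infty)$.

\begin{lemma}
\label{LEM:Gambles}
There are finitely supported positive measures $\nu_1, \nu_2$ with $\int V d\nu_1 = \int V d\nu_2 = 0$ such that the matrix $\vec{K}$ with entries $K_{jk} = K(\nu_j,\nu_k)$ satisfies
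\begin{equation*}
K_{11} - 2K_{12} + K_{22} > 0
\qquad\text{and}\qquad
K_{11} \neq K_{22}.
\end{equation*}
\end{lemma}
\begin{proof}
By the result just quoted, some finitely supported signed measure $\lambda_0$ on $(0,\infty)$ has $K(\lambda_0,\lambda_0) > 0$. Let $m = \int V d\lambda_0$, and for $L > 0$ put $\lambda = \lambda_0 - (m/V(L))\delta_L$. Then $\int V d\lambda = 0$. We have $K(\delta_L,\delta_L) \geq -V(L)$ and $K(\lambda_0,\delta_L) = e_L - m$, where
\begin{equation*}
e_L = \int \big( V(x + L) - V(L) \big)\lambda_0(dx).
\end{equation*}
Concavity gives $\abs{e_L} \leq (V(L)/L)\int x\,\abs{\lambda_0}(dx)$. Therefore
\begin{equation*}
K(\lambda,\lambda) \geq K(\lambda_0,\lambda_0) - \frac{2m\,e_L}{V(L)} + \frac{m^2}{V(L)} > 0
\end{equation*}
when $L$ is large.

Let $\nu_2 = \abs{\lambda} + k\delta_{-1}$, with $k > 0$ chosen so that $\int V d\nu_2 = 0$. Let $\nu_1 = \nu_2 + t\lambda$ for some $t \in (0,1]$. Both measures are positive, and $K_{11} - 2K_{12} + K_{22} = t^2K(\lambda,\lambda) > 0$. Finally, $K_{11} - K_{22} = 2tK(\nu_2,\lambda) + t^2K(\lambda,\lambda)$ vanishes for at most one $t > 0$, which we avoid.
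\end{proof}

\subsection{A Limiting Game}

Put $\beta_j = -K_{jj}/2$. For $\kappa > 0$, consider a firm that chooses $\vec{a} \in [0,\infty)^2$ to maximize
\begin{equation*}
\Psi(\vec{a},y) = \vec{P}^\top\vec{K}\vec{P} + \sum_{j=1}^2 P_jz_j,
\qquad\text{where } z_j = \beta_j - \kappa\log a_j.
\end{equation*}
Here $\vec{P}$ is given by Eqn.\ (\ref{EQN:Shares}), and $P_jz_j = 0$ when $a_j = 0$. The function $\Psi$ is continuous.

\begin{lemma}
\label{LEM:LimitJump}
If $\kappa$ is small enough, this firm's best response jumps downward.
\end{lemma}
\begin{proof}
By Eqn.\ (\ref{EQN:Shares}), the optimal values of $S$ are the maximizers over $[0,1)$ of $G_\kappa(S) - \kappa S\log y$, where
\begin{equation*}
G_\kappa(S) = \kappa S\log(1 - S) + \max_{\vec{P} \geq \vec{0},\; P_1 + P_2 = S} \Big\{ \vec{P}^\top\vec{K}\vec{P} + \sum_j P_j(\beta_j - \kappa\log P_j) \Big\}.
\end{equation*}
Maximizers exist, because $G_\kappa$ is continuous and tends to $-\infty$ as $S \uparrow 1$.

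When $\kappa = 0$, the expression in braces is convex along $P_1 + P_2 = S$, by Lemma \ref{LEM:Gambles}. Its maximum is at an endpoint, so $G_0(S) = \max_j K_{jj}S(S - \frac12)$. For small $d > 0$,
\begin{equation*}
G_0(\tfrac12 + d) + G_0(\tfrac12 - d) - 2G_0(\tfrac12) = \tfrac{d}{2}\abs{K_{11} - K_{22}} + d^2(K_{11} + K_{22}) > 0.
\end{equation*}
Fix such a $d$. The same strict inequality holds for $G_\kappa$ when $\kappa$ is small. Then, on some open interval around $\frac12$, $G_\kappa$ lies strictly below its chord over $[\frac12 - d, \frac12 + d]$. No $S$ in this interval is optimal for any $y$.

If $S$ and $S'$ are optimal at $y < y'$, adding the two optimality inequalities gives $S \geq S'$. All optimal $S$ exceed $\frac12$ when $y$ is small, and all are less than $\frac12$ when $y$ is large. So there is a $y_0 > 0$ such that the optimal $S$ lie above the excluded interval for $y < y_0$ and below it for $y > y_0$. Since $A = yS/(1 - S)$, this is a downward jump with $A_* = y_0$.
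\end{proof}

\subsection{Markets Without Equilibrium}

\begin{proof}[Proof of Theorem \ref{THM:Necessity}]
Fix $\kappa$ as in Lemma \ref{LEM:LimitJump}, and take $\vartheta$ and $v$ from Lemma \ref{LEM:Jump}. The game between the $\Psi$-maximizing firm and the rival then has no equilibrium.

Let $N = \binom{I}{2}$, and fix $c > 0$ larger than every point in the supports of $\nu_1$ and $\nu_2$. For small $\sigma > 0$, define a market as follows. The price coefficient is $\alpha = I/(\kappa N\sigma^2)$, and the rival is that of Lemma \ref{LEM:Jump}. Product $j \in \{1,2\}$ has utility $\beta_j/\kappa - \alpha(p - c)$ and unit cost $c - X_j$, where $X_j$ has the law
\begin{equation*}
\delta_0 + \sigma\tilde{\nu}_j, \qquad \tilde{\nu}_j = \nu_j - \nu_j(\R)\,\delta_0.
\end{equation*}
Then $p_j - c = N\sigma^2z_j/I$. The first firm's profit is $\Pi_1 = Y + \Delta$, where $Y$ is the sum of the shocks $X_j$ over all units sold and
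\begin{equation*}
\Delta = \frac{N\sigma^2}{I}\sum_j z_jQ_j,
\qquad
\E\Delta = N\sigma^2\sum_j P_jz_j.
\end{equation*}

Each individual contributes to $Y$ an independent term with law $\delta_0 + \sigma\tilde{\nu}$, where $\tilde{\nu} = \sum_j P_j\tilde{\nu}_j$. Now $\int V d\tilde{\nu} = 0$ and $\int V d(\tilde{\nu} * \tilde{\nu}) = \vec{P}^\top\vec{K}\vec{P}$. Expanding the $I$-fold convolution gives
\begin{equation*}
\E V(Y) = N\sigma^2\,\vec{P}^\top\vec{K}\vec{P} + O(\sigma^3),
\end{equation*}
uniformly in $\vec{P}$. Also, $Y$ is uniformly bounded, and given any realization of the choices it is zero with probability $1 - O(\sigma)$.

Two estimates follow. First, concavity gives $V(Y + \Delta) \leq V(Y) + D^+V(Y)\Delta$, where $D^+$ is the right derivative. The conditional mean of $D^+V(Y)$ given the choices is $1 + O(\sigma)$. So there is a constant $M$ such that, for all feasible $\vec{a}$ and all $y$,
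\begin{equation}
\label{EQN:Upper}
\frac{\E V(\Pi_1)}{N\sigma^2} \leq \Psi(\vec{a},y) + M\sigma\Big( 1 + \sum_j P_j\abs{z_j} \Big).
\end{equation}
Second, any fixed $\vec{a}' \in [0,\infty)^2$ is feasible for small $\sigma$, and gives $\Delta = O(\sigma^2)$. Then $V(Y + \Delta) - V(Y)$ equals $\Delta + o(\sigma^2)$ when $Y = 0$, and is $O(\sigma^2)$ otherwise. So at $\vec{a}'$,
\begin{equation}
\label{EQN:Limit}
\frac{\E V(\Pi_1)}{N\sigma^2} \to \Psi(\vec{a}',y) \quad\text{as } \sigma \downarrow 0, \text{ uniformly in } y.
\end{equation}

Suppose there were equilibria along a sequence $\sigma_n \downarrow 0$, in which the first firm chooses $\vec{a}_n$ with total $A_n$. It faces $y_n = e^\vartheta + b(A_n)$, which stays in a compact subset of $(0,\infty)$. Each $P_jz_j$ is bounded above, because $a_j(z_j)_+$ is bounded. If $A_n \to \infty$ along a subsequence, the product with the larger attraction eventually has $P_j \geq \frac13$, and its $z_j$ tends to $-\infty$. The right side of (\ref{EQN:Upper}) then tends to $-\infty$. This is impossible, since selling nothing yields zero.

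Thus, along a subsequence, $\vec{a}_n \to \vec{a}$ and $y_n \to y = e^\vartheta + b(A)$. Optimality of $\vec{a}_n$, with (\ref{EQN:Upper}) and (\ref{EQN:Limit}), gives $\Psi(\vec{a},y) \geq \Psi(\vec{a}',y)$ for every $\vec{a}'$. So $(\vec{a},b(A))$ is an equilibrium of the limiting game, a contradiction. The market therefore has no equilibrium for all sufficiently small $\sigma$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Constant Unit Costs}
\label{SEC:Deterministic}

This section considers linear markets in which individuals' choices are the only source of risk. It proves one negative and one positive result.

\begin{theorem}
\label{THM:Tax}
Let $V : \R \to \R$ be strictly increasing, concave, Lipschitz, and not affine. For every sufficiently large $I$, there is a linear market with two single-product firms and zero unit costs that has no equilibrium. One firm has objective $V$ and a suitable fixed cost, and the other is risk neutral.
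\end{theorem}

A bounded completely monotone function on $\R$ is constant. So among Lipschitz objectives, mixed risk aversion is again the exact condition for existence at all population sizes, now without cost shocks. Theorem \ref{THM:Tax} applies to the after-tax profit $V(x) = x - \tau x_+$ for every tax rate $\tau \in (0,1)$. The failure it describes is a fine one: the optimal prices in the construction differ by only $O(I^{-1/4})$ in relative terms.

\begin{theorem}
\label{THM:DARA}
A linear market with constant unit costs has an equilibrium if Assumption \ref{ASS:Objective} holds and every $V_f$ is differentiable with $DV_f$ log-convex; that is, if absolute risk aversion is non-increasing.
\end{theorem}

This allows objectives that are not mixed risk averse, such as one with $DV(x) = \max\{e^{-x},e^{-2x}\}$. Hence Theorem \ref{THM:Necessity} would be false if its unit costs had to be constant.

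Both proofs use the same identities. Let $Q$ be binomial with parameters $(I,S)$, let $Q'$ be binomial with parameters $(I-1,S)$, and let $\ell = \log(S/(1 - S))$. Then, wherever the derivatives of $h$ exist,
\begin{equation}
\label{EQN:Binomial}
\begin{aligned}
\partial_m\,\E h(mQ) &= IS\;\E\,Dh(m + mQ'), \\
\partial_\ell\,\E h(mQ) &= IS(1 - S)\;\E\big[ h(m + mQ') - h(mQ') \big].
\end{aligned}
\end{equation}

\subsection{Objectives with Bounded Slope}

We begin with a single kink at the break-even point. In the next lemma the firm always sets a price at which a whole number of sales exactly covers its fixed cost, and stiffer competition moves it to a higher such price.

\begin{lemma}
\label{LEM:Kink}
Let $\tau \in (0,1]$ and $T = \sqrt{I}$. Consider a firm with one product of utility $-p$ that maximizes $F(p,y) = \E[\,pQ - \tau(pQ - T)_+]$. For all large $I$, its best response jumps downward.
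\end{lemma}
\begin{proof}
Here $\ell = -p - \log y$. Suppose $T/p$ is not an integer, and let $n = \lfloor T/p \rfloor$. By Eqn.\ (\ref{EQN:Binomial}), $\partial_pF = ISB$, where
\begin{equation*}
B = \big( 1 - (1 - S)p \big)\big( 1 - \tau\,\Prob(Q' \geq n) \big) - \tau(1 - S)(T - np)\,\Prob(Q' = n).
\end{equation*}
For $\zeta \in [-1,0]$, let $y(\zeta)$ be the value of $y$ at which expected sales at price $1$ equal $T + \zeta\sqrt{T}$. This is decreasing in $\zeta$. We consider only $y \in [y(0),y(-1)]$, and all estimates are uniform on this range as $I \to \infty$. Note that $S = O(1/T)$ for all $p \geq 0$.

{\em Step 1: optimal prices are close to $1$.} If $p \geq 1 + T^{-1/2}$, then $(1 - S)p > 1$ and $B < 0$. If $p \leq 1$, then $\E Q' \leq T/p < n + 1$, because $pS$ increases with $p$ on $[0,1]$. Also the variance of $Q'$ is at least $T/2$. The Berry-Esseen theorem gives $\Prob(Q' < n) \geq \frac13$ and $\Prob(Q' = n) = O(T^{-1/2})$, so that $B \geq (1 - p)/3 - O(T^{-1/2})$. Hence there is a constant $M > 1$ such that every optimal price has the form
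\begin{equation*}
p = 1 + t/\sqrt{T}, \qquad \abs{t} < M.
\end{equation*}

{\em Step 2: optimal prices are higher at $y(-1)$ than at $y(0)$.} For $\abs{t} \leq M$,
\begin{equation*}
n = T - t\sqrt{T} + O(1), \qquad \E Q' = T + (\zeta - t)\sqrt{T} + O(1),
\end{equation*}
and the variance of $Q'$ is $T(1 + o(1))$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. By the de Moivre-Laplace theorems, $\Prob(Q' \geq n) \to \Phi(\zeta)$ and $\sqrt{T}\,\Prob(Q' = n) \to \phi(\zeta)$, uniformly. Therefore
\begin{equation*}
\partial_tF = -t\big( 1 - \tau\Phi(\zeta) \big) - \tau\phi(\zeta)\,(T/p - n) + o(1).
\end{equation*}
The number $T/p - n$ is the fractional part of $T/p$, and $\partial_t(T/p) = -\sqrt{T}(1 + o(1))$. So the integral of this fractional part from $0$ to $t$ tends uniformly to $t/2$. Since $F$ is continuous,
\begin{equation*}
F(1 + t/\sqrt{T},y) - F(1,y) \to -\tfrac12\big( 1 - \tau\Phi(\zeta) \big)t^2 - \tfrac12\tau\phi(\zeta)\,t
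\end{equation*}
uniformly. All optimal $t$ thus converge to
\begin{equation*}
t_*(\zeta) = -\frac{\tau\phi(\zeta)}{2(1 - \tau\Phi(\zeta))} \in (-1,0).
\end{equation*}
The claim follows from $t_*(0) < t_*(-1)$.

{\em Step 3: at an optimal price, $T/p$ is an integer.} On an interval of prices where $n$ is constant,
\begin{align*}
\partial_p\Prob(Q' \geq n) &= -(1 - S)\,n\,\Prob(Q' = n), \\
\partial_p\Prob(Q' = n) &= (\E Q' - n)\,\Prob(Q' = n).
\end{align*}
For $\abs{t} \leq M$ these are $O(\sqrt{T})$ and $O(1)$, while $1 - (1 - S)p = O(T^{-1/2})$ and $T - np = O(1)$. Hence
\begin{equation*}
\partial_pB = \tau(1 - S)\,n\,\Prob(Q' = n) + O(1) = \tau\phi(\zeta)\sqrt{T}\,(1 + o(1)) > 0.
\end{equation*}
So $F$ has no local maximum in the interior of such an interval.

{\em Step 4: the jump.} Fix a large $I$. By Steps 1 and 3, all optimal prices belong to a finite set. For fixed $p > 0$, $F$ is a non-constant polynomial in $S$, and hence a rational function of $y$ whose only pole is $-e^{-p}$. Two different prices can therefore tie at only finitely many $y$. These points divide $[y(0),y(-1)]$ into finitely many open intervals, on each of which the optimal price is unique and constant. By continuity, the prices on the first and last intervals are also optimal at $y(0)$ and $y(-1)$, respectively. By Step 2, the price must rise across some dividing point $y_0$, and so the attraction falls there. Choose $A_*$ strictly between the attractions on the two sides, and different from the finitely many that are optimal at $y_0$.
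\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Tax}]
Normalize $V$ so that $V(0) = 0$ and its slope tends to $1$ at $-\infty$. Its slope tends to $1 - \tau$ at $+\infty$, for some $\tau \in (0,1]$. Let $V_\infty(x) = x - \tau x_+$. Then
\begin{equation*}
\sup_x \frac{\abs{V(Lx)/L - V_\infty(x)}}{1 + \abs{x}} \to 0 \quad\text{as } L \to \infty.
\end{equation*}
Fix a large $I$. A firm with objective $V_\infty$, fixed cost $T$, and zero unit cost has payoff $F - T$. By Lemmas \ref{LEM:Kink} and \ref{LEM:Jump}, it belongs to a duopoly with $\alpha = 1$ and zero unit costs that has no equilibrium.

Now give this firm objective $V$ and fixed cost $LT$, and set $\alpha = 1/L$. At given attractions, both firms' profits are multiplied by $L$. Since $\E\abs{pQ - T}$ is bounded over all attractions, the payoffs divided by $L$ converge uniformly to those of the original duopoly. The payoffs are continuous, and the compact sets of feasible attractions do not depend on $L$. So any limit point of equilibria as $L \to \infty$ would be an equilibrium of the original duopoly. Hence there is no equilibrium when $L$ is large.
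\end{proof}

\subsection{Non-Increasing Absolute Risk Aversion}

The proof of Theorem \ref{THM:DARA} replaces concavity by monotonicity. It uses standard single-crossing and likelihood-ratio arguments \cite{Milgrom94, Athey02}.

\begin{proof}[Proof of Theorem \ref{THM:DARA}]
Choose units so that $\alpha = 1$, and let $B_f = \sum_{j \in \set{J}_f} e^{v_j - c_j}$. Suppose firm $f$'s prices give total attraction $A > 0$. The uniform markup $m = \log(B_f/A)$ gives the same total. By Jensen's inequality, summing over the products with $a_j > 0$,
\begin{equation*}
\sum_j \frac{a_j}{A}(p_j - c_j) \leq \log \sum_j \frac{a_j}{A}\,e^{p_j - c_j} \leq m.
\end{equation*}
Conditioning on the firm's total sales $Q$ and applying Jensen's inequality again gives $\E V_f(\Pi_f) \leq \E h(mQ)$, where $h(x) = V_f(x_f + x)$. If $m \leq 0$, this is no better than selling nothing. So it suffices to find an equilibrium in uniform markups $m \in [0,\infty]$. Optimal markups exist by Lemma \ref{LEM:Continuity}. They lie in $(0,\infty)$, since the endpoints yield only $h(0)$.

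Regard $\E h(mQ)$ as a function of $(m,\ell) \in (0,\infty) \times \R$. It has positive partial derivatives, and tends to $h(0)$ as $\ell \to -\infty$. So each level curve is a graph over $m$ that extends to all larger $m$. By Eqn.\ (\ref{EQN:Binomial}), its slope is $-1/\rho$, where
\begin{equation*}
\rho(m,\ell) = (1 - S)\int_0^m \frac{\E\,Dh(x + mQ')}{\E\,Dh(m + mQ')}\,dx.
\end{equation*}
The integrand is a weighted average of the ratios $Dh(x + mn)/Dh(m + mn)$ over $n = 0,\dotsc,I-1$. By log-convexity these ratios are non-increasing in $n$. The weights are proportional to $\binom{I-1}{n}e^{n\ell}Dh(m + mn)$, and so they increase with $\ell$ in the likelihood-ratio order. Thus $\rho$ is strictly decreasing in $\ell$, and the vertical distance between two level curves strictly decreases as $m$ increases.

A firm facing $y$ chooses a point on the line $\ell = \log(B_f/y) - m$. Suppose that $y < y'$, and that markups $m < m'$ are optimal at $y$ and $y'$, respectively. Consider the level curves through the points of the two lines at markup $m$. Their vertical distance there is $\log(y'/y)$. At $m'$, optimality places the upper line on or below the upper curve, and the lower line on or above the lower curve. The distance at $m'$ is then at least $\log(y'/y)$, a contradiction.

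Hence any selection of the optimal total attraction $B_fe^{-m}$ is non-decreasing in $y$. The resulting best-response map is a non-decreasing map of $\prod_f [0,B_f]$ into itself, and it has a fixed point by Tarski's theorem \cite{Tarski55}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusions}

Under the usual conditions on utility, multi-product Logit competition has equilibrium prices when firms bear the risk in their realized sales and costs, provided they are mixed risk averse. When unit costs may be random and there are at least two individuals, no other strictly increasing concave objective on the real line gives this guarantee. With constant unit costs and a large population, even an arbitrarily small tax on positive profits can eliminate exact equilibrium.

Two questions are left open. The first is the exact class of objectives that guarantee existence when costs are deterministic. It is determined here only among Lipschitz objectives, and for linear markets with constant unit costs it is strictly larger than the mixed risk averse class. The second is uniqueness: Theorem \ref{THM:Existence} gives conditions for unique best responses, but not for a unique equilibrium.

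\end{document}
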